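# Two Releases Earn Half the Linear Programming Bound under Submodular Revenues and Subadditive Development Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adelman and Mancini study a release manager who pays a fixed cost for each new version of her product while exogenous shocks erode her revenues. They bound her optimal profit with an approximate linear program, derive a policy by re-solving it, and report small gaps in numerical trials. We ask how large these gaps can be. When revenues are submodular and development times are subadditive, we prove that a plan with at most two releases, fixed in advance, earns at least half of the gain promised by the linear program. This holds for every fixed cost and every market in their model. A single release earns a fraction $1/e$. Both constants are sharp. Even with linear revenues and development times, no advance plan of any length guarantees more than half of the optimal gain, and the bound can exceed the optimal gain by a factor arbitrarily close to two. The re-solving policy has no constant guarantee: with two linear features, it can earn an arbitrarily small fraction of the gain from one release when shocks are frequent and small. Neither assumption in the main theorem can simply be dropped.

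*Key words:* release management; approximate linear programming; open-loop control; submodularity; batching

## 1. Introduction

A manager who pays for every release must decide both how to bundle features and when to stop developing them. Adelman and Mancini (2014) model these decisions in a marketplace that deteriorates at random times. Without fixed costs, they show that an optimal release sequence can be chosen in advance. With fixed costs, they use the form of the zero-cost value function to build an approximate linear program. The program supplies an upper bound, and re-solving it at each decision epoch supplies a policy. The two are within 3.5% of each other in their trials.

This paper asks whether that accuracy has a worst-case counterpart. There is reason for doubt. The program discounts fixed costs at a rate that includes the expected erosion of revenues, although fixed costs do not erode. It therefore undercharges late releases by an unbounded factor. Moreover, profit is a difference between revenues and costs, so a small error in either term can be a large relative error in profit.

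We measure each policy by its *gain*, the expected discounted profit that it adds to keeping the initial product forever. Suppose that revenues are submodular and that developing two bundles together takes no longer than developing them in turn. The linear specification in the numerical trials satisfies both conditions. Our main result (Theorem 1) is that some plan with at most two releases then earns at least half of the gain promised by the linear program. The plan never observes the market. Thus the bound is accurate to a factor of two, and a manager who ignores the market can keep half of her optimal gain. One release earns a fraction $1/e$ of the bound. Under the same assumptions, the gap between the bound and the best advance plan vanishes at least as fast as the square root of the fixed cost (Theorem 2).

The constants are sharp on linear instances (Theorem 3). In particular, for a positive fixed cost, further releases planned in advance do not improve the guarantee of one half in any market.

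The re-solving policy behaves differently. Its worst case is governed by a ratio $\mu>1$ that is large when shocks are frequent and small. With submodular revenues it earns at least a fraction $1/\mu$ of the bound. With a positive fixed cost and two linear features, its share of the optimal gain can be as low as $(1+\ln\mu)/\mu$, up to an arbitrarily small error (Theorem 4). Under the assumptions of Theorem 1, re-solving for the best two-release plan instead restores the guarantee of one half.

We review related work in §2, formulate the model in §3, and state our assumptions in §4. Section 5 proves the guarantees for plans with few releases. Section 6 treats sharpness, the re-solving policy, and weaker assumptions, and §7 concludes.

## 2. Literature Review

The closest work is that of Adelman and Mancini (2014), which builds on their theory of quasi-open-loop policies (Adelman and Mancini 2016). That theory gives conditions under which an exogenous state can be ignored without loss. Fixed costs violate those conditions, and we know of no published worst-case ratio for the resulting linear program. The general error bounds of de Farias and Van Roy (2003) are expressed through the distance from the value function to the approximating class. Our bound is a numerical constant.

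Comparisons between adaptive and nonadaptive policies are common in stochastic combinatorial optimization (Dean et al. 2008). Bradač et al. (2019) obtain a sharp factor of two for submodular probing, where the objective is nonnegative and uncertainty resides in the items. Dughmi et al. (2026) obtain a factor of two for batched search with setup costs, using fixed menus that are still searched adaptively. Here the uncertainty is common to all features, the objective has mixed signs, and the plan uses no observations.

Our deterministic subproblem is related to single-machine batching (Albers and Brucker 1993), to selecting unreliable jobs at a cost (Agnetis et al. 2025), and, without fixed costs, to cascade submodular maximization (Tang and Yuan 2019). These papers optimize a single objective. We compare two objectives that discount costs differently.

We borrow several tools. The reduction in §5.1 uses the additive minorant of a submodular function (Edmonds 1970) and the weighted discounted shortest processing time rule (Pinedo 2012). The batch in §5.2 is modeled on the odds algorithm and its $1/e$ bound (Bruss 2000, 2003). Corollary 2 is the standard argument for open-loop feedback control (Bertsekas 2005). The new step is to randomize the batches so that they also pay for their undiscounted fixed costs.

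## 3. Formulation

### 3.1. Description

We use the model of Adelman and Mancini (2014). The release manager starts with a product $F_I^0$ and a finite set $F_A^0$ of available features. At each decision epoch she either waits for a fixed time $\tau(\emptyset)>0$ or selects a nonempty bundle $\phi$ of unreleased features. In the latter case she immediately pays $c\ge0$, works without interruption for time $\tau(\phi)>0$, and then adds $\phi$ to her product. Profits are discounted at rate $\beta>0$.

Under their multiplicative separability assumption, a product $F_I$ earns revenue at time $t$ at rate $g(x_0,F_I)Y(t)$. Here $g(x_0,\cdot)$ is nonnegative and strictly increasing, and
$$Y(t)=\prod_{i=1}^{N_t}\theta_i .$$
The process $N$ is Poisson with rate $\lambda>0$. The factors $\theta_i$ are i.i.d. and independent of $N$, and the manager influences neither. Shocks with $\theta_i=1$ have no effect, so we delete them and take $\theta_i\in(0,1)$. A *market* consists of $\beta$, $\lambda$ and the law of $\theta_1$. Define
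$$\gamma:=\beta+\lambda(1-E\theta_1),\qquad \mu:=\frac{\beta+\lambda}{\gamma}.$$
The rate $\gamma$ is their modified discount factor $\gamma^*$. Note that $\gamma>\beta$ and $\mu>1$. If $\mathcal H_t$ is the history at time $t$, then
$$E\big[e^{-\beta u}Y(t+u)\mid\mathcal H_t\big]=e^{-\gamma u}Y(t). \tag{1}$$
For $S,\phi\subseteq F_A^0$, let
$$G(S):=\frac{g(x_0,F_I^0\cup S)-g(x_0,F_I^0)}{\gamma},\qquad q(\phi):=e^{-\gamma\tau(\phi)} .$$

### 3.2. Gains and Plans

The *gain* of a policy is its expected discounted profit minus $g(x_0,F_I^0)/\gamma$, the value of never releasing. Let $V$ be the optimal gain. Because the subtracted term is nonnegative, a guaranteed fraction of the gain is also a guaranteed fraction of total profit. In our examples this term can be made arbitrarily small.

Suppose that a policy starts its $j$th nonempty bundle $\phi_j$ at time $t_j$. Write $S_j:=\phi_1\cup\dots\cup\phi_j$, $S_0:=\emptyset$, and $\Delta_j:=G(S_j)-G(S_{j-1})$. Release $j$ raises the revenue rate by $\gamma\Delta_jY(t)$ for all $t\ge t_j+\tau(\phi_j)$. By (1), the gain of the policy is
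$$E\sum_j e^{-\beta t_j}\big[Y(t_j)\,q(\phi_j)\Delta_j-c\big]. \tag{2}$$

A *plan* is a sequence $\Phi=(\phi_1,\dots,\phi_k)$ of disjoint nonempty bundles, developed consecutively whatever the market does. The empty plan is allowed. Plans correspond to the quasi-open-loop policies of Adelman and Mancini. For a plan, put
$$q_j:=q(\phi_j),\quad p_j:=1-q_j,\quad Q_j:=q_1\cdots q_j,\quad w_j:=q_j\Delta_j-c,$$
with $Q_0=1$. Its incremental revenue is
$$R(\Phi):=\sum_{j=1}^kQ_j\Delta_j=Q_kG(S_k)+\sum_{j<k}(Q_j-Q_{j+1})G(S_j). \tag{3}$$
By (2), its gain is
$$R(\Phi)-c\sum_{j=1}^ke^{-\beta t_j}\ \ge\ R(\Phi)-kc. \tag{4}$$
Let $L$ be the largest gain of a plan, and $L_k$ the largest gain of a plan with at most $k$ releases.

### 3.3. The Approximate Linear Program

The finite program in §6.2 of Adelman and Mancini (2014) minimizes $g(x_0,F_I^0)\Theta(F_A^0)/\gamma$ subject to
$$\frac{g(x_0,F_I)}{\gamma}\Theta(F_A)\ge-c\,1_{\{\phi\ne\emptyset\}}+\big(1-q(\phi)\big)\frac{g(x_0,F_I)}{\gamma}+q(\phi)\frac{g(x_0,F_I\cup\phi)}{\gamma}\Theta(F_A\setminus\phi)$$
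for all $\phi\subseteq F_A\subseteq F_A^0$, where $F_I=F_I^0\cup(F_A^0\setminus F_A)$. Let $U$ be its optimal value minus $g(x_0,F_I^0)/\gamma$. The following result restates their upper bound in the form that we need.

**Proposition 1.** *We have*
$$U=\max_\Phi\Big\{R(\Phi)-c\sum_je^{-\gamma t_j}\Big\}=\max_\Phi\sum_jQ_{j-1}w_j, \tag{5}$$
*and $0\le L_1\le L_2\le L\le V\le U$.*

*Proof.* Substitute $u(S)=g(x_0,F_I)(\Theta(F_A)-1)/\gamma$ with $S=F_A^0\setminus F_A$. The constraints for $\phi=\emptyset$ become $u(S)\ge0$. The others become
$$u(S)\ge q(\phi)\big[G(S\cup\phi)-G(S)\big]-c+q(\phi)\,u(S\cup\phi). \tag{6}$$
Backward induction on $S$ gives a least feasible solution $U(S)$, equal to the maximum of zero and the right sides of (6). Unrolling this recursion from $S=\emptyset$ gives (5).

Since $Y\le1$, the $j$th term of (2) is at most
$$e^{-\beta t_j}Y(t_j)\big[q(\phi_j)\Delta_j-c\big]\le e^{-\beta t_j}Y(t_j)\big[U(S_{j-1})-q(\phi_j)U(S_j)\big].$$
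By (1), the right side is the conditional expected decrease in $e^{-\beta t}Y(t)U(S)$ during release $j$, where $S$ is the released set. This nonnegative quantity also decreases in expectation while the manager waits. Summing gives $V\le U$. The other inequalities are immediate. $\square$

Comparing (4) with (5) shows exactly what the program relaxes: it discounts fixed costs at rate $\gamma$ instead of $\beta$.

## 4. Assumptions

Each result below states which of the following conditions it uses.

**Assumption 1 (Submodular Revenues).** If $S\subseteq S'$ and $\phi\cap S'=\emptyset$, then
$$G(S\cup\phi)-G(S)\ge G(S'\cup\phi)-G(S').$$

This is the diminishing-returns condition under which Adelman and Mancini (2014, Proposition 5) show that optionality multipliers are monotone.

**Assumption 2 (Subadditive Development Times).** For disjoint nonempty bundles, $\tau(\phi\cup\phi')\le\tau(\phi)+\tau(\phi')$.

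Assumption 2 allows additive times, a common setup time for each release, and parallel development. We call an instance *linear* if $G$ and $\tau$ are additive on nonempty sets. Linear instances satisfy both assumptions.

## 5. Plans with Few Releases

**Theorem 1.** *Under Assumptions 1 and 2, in every market and for every $c\ge0$,*
$$L_2\ge U/2\qquad\text{and}\qquad L_1\ge U/e.$$
*In particular, $U/2\le L_2\le L\le V\le U$.*

The proof takes a plan attaining $U$ and merges some of its bundles at random. We first reduce the choice of these mergers to a problem involving only discount factors.

### 5.1. Reduction to a List

A *list* is a sequence $q_1,\dots,q_n\in(0,1)$, with $p_j$ and $Q_j$ defined as before. A *schedule* is a random sequence of disjoint nonempty subsets of $\{1,\dots,n\}$, called *batches*. Let $K$ be the number of batches.

If item $j$ is scheduled, let $D_j$ be the product of $q_i$ over all items in its batch and in earlier batches. Otherwise let $D_j=0$. Define the weights $x_j:=E[D_j]/q_j$.

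**Definition 1.** A schedule is *$\alpha$-covering* if
$$\sum_{j\le l}p_jx_j\ge\alpha(1-Q_l)\qquad\text{for }l=1,\dots,n. \tag{7}$$
Its *surplus* is $\sum_jx_j-E[K]$. It is *self-financing* if its surplus is nonnegative.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold, and that every list has an $\alpha$-covering schedule with at most $k$ batches. Then $L_k\ge\alpha U-kc$. If these schedules are also self-financing, then $L_k\ge\alpha U$.*

*Proof.* We may assume $U>0$. Take a plan attaining (5), regard its bundles as items, and put $\rho_j:=w_j/p_j$. For any set $J$ of items,
$$\sum_{j\in J}Q_{j-1}p_j\le\sum_{j\in J}p_j\prod_{i\in J,\ i<j}q_i=1-\prod_{j\in J}q_j.$$
Apply this to $J=\{j:\rho_j>s\}$ and integrate over $s>0$. Since $U=\sum_jQ_{j-1}p_j\rho_j$, we obtain
$$U\le\int_0^\infty\Big(1-\prod_{j:\rho_j>s}q_j\Big)\,ds.$$
Discard the items with $\rho_j\le0$, and relabel the rest so that $\rho_1\ge\dots\ge\rho_n>0$. Each item keeps its original $q_j$ and $\Delta_j$. With $Q_l$ now referring to the relabeled list and $\rho_{n+1}:=0$, the last inequality reads
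$$U\le\sum_{l=1}^n(\rho_l-\rho_{l+1})(1-Q_l). \tag{8}$$

Each realization of a schedule for this list defines a plan, whose bundles are the unions of the original bundles in each batch. Assumption 1 gives
$$G\Big(\bigcup_{j\in J}\phi_j\Big)\ge\sum_{j\in J}\Delta_j$$
for every $J$, as is seen by adding these bundles in their original order. By the second expression in (3), replacing $G$ with this additive lower bound can only reduce the revenue of the plan. By the first expression in (3) and Assumption 2, replacing its development times with sums of item times reduces the revenue further. Its revenue is therefore at least $\sum_jD_j\Delta_j$.

Since $q_j\Delta_j=p_j\rho_j+c$, (4) shows that the average gain of these plans is at least
$$\sum_jp_jx_j\rho_j+c\Big(\sum_jx_j-E[K]\Big).$$
The first sum equals $\sum_l(\rho_l-\rho_{l+1})\sum_{j\le l}p_jx_j$, which is at least $\alpha U$ by (7) and (8). The surplus is always at least $-k$, and it is nonnegative for a self-financing schedule. Some realization attains at least the average gain. $\square$

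### 5.2. Threshold Batches

Fix $a\in(0,1)$. If $Q_n>a$, putting the entire list in one batch gives $x_j=Q_n/q_j>a$. This schedule is $a$-covering, because $\sum_{j\le l}p_j\ge1-Q_l$.

Otherwise, let $m$ be the least index with $Q_m\le a$, and define $\pi\in(0,1]$ by
$$Q_{m-1}(1-\pi p_m)=a.$$
The *threshold batch at level $a$* is $\{1,\dots,b\}$, where $b=m$ with probability $\pi$ and $b=m-1$ otherwise. It is omitted if $b=0$. By construction, $E[Q_b]=a$.

**Lemma 1.** *For the threshold batch at level $a$, there is a number $r\ge m(a^{-1/m}-1)\ge\ln(1/a)$ such that:*

*(i) $\sum_{j\le l}p_jx_j\ge a(1-Q_l)$ for $l<m$;*

*(ii) $\sum_{j\le m}p_jx_j=ar$;*

*(iii) $\sum_jx_j\ge a(m-1+r)$.*

*Proof.* Define the odds $r_j:=p_j/q_j$ for $j<m$, and $r_m:=\pi p_m/(1-\pi p_m)$. Let $r:=\sum_{j\le m}r_j$. Since $\prod_{j\le m}(1+r_j)=1/a$, the arithmetic-geometric mean inequality gives the lower bound on $r$.

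For $j<m$ we have $x_j=a/q_j=a(1+r_j)\ge a$, which proves (i). Also $x_m=\pi Q_{m-1}$. Hence $p_jx_j=ar_j$ for every $j\le m$, which proves (ii). In particular $x_m\ge ar_m$, and (iii) follows. $\square$

We will extend a first batch by scheduling the items that follow it.

**Lemma 2.** *Suppose that the first batch is a random prefix $\{1,\dots,b\}$ with $b\le m$. With independent probability $\sigma$, append an $\alpha$-covering schedule for the remaining list $q_{b+1},\dots,q_n$, appending nothing if $b=n$. Then:*

*(i) for every $l\ge m$, the left side of (7) increases by at least $\sigma\alpha(E[Q_b]-Q_l)$;*

*(ii) if the appended schedule is self-financing and has one batch, the surplus decreases by at most $\sigma(1-E[Q_b])$.*

*Proof.* Condition on $b$. The weights of the appended schedule are multiplied by $Q_b$. They contribute at least $Q_b\,\alpha(1-Q_l/Q_b)$ to the left side of (7). In (ii), if $b<n$, they add at least $Q_b$ to the total weight and one to the number of batches. If $b=n$, nothing changes. Taking expectations proves both statements. $\square$

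### 5.3. Self-Financing Schedules

By Proposition 2, the next result proves Theorem 1.

**Proposition 3.** *Every list has:*

*(i) a self-financing $(1/e)$-covering schedule with one batch;*

*(ii) a self-financing $(1/2)$-covering schedule with at most two batches.*

*Proof.* We first dispose of cases in which one schedule proves both statements.

If $n=1$ or $q_1\le1/2$, use the batch $\{1\}$. Then $x_1=1$, the surplus is zero, and $p_1\ge(1-Q_l)/2$ for every $l$.

If $n\ge2$ and $q_1+q_2\le1$, use $\{1\}$ or $\{2\}$ with equal probability. Then $x_1=x_2=1/2$ and the surplus is zero. The left side of (7) equals $p_1/2$ for $l=1$, and equals $(p_1+p_2)/2\ge1/2$ for $l\ge2$.

We may therefore assume
$$n\ge2,\qquad q_1>1/2,\qquad q_1+q_2>1. \tag{9}$$
The single batches $\{1\}$ and $\{1,2\}$ have total weights $1$ and $q_1+q_2$. Any mixture of them is thus self-financing.

Take $a=1/e$ for (i) and $a=1/2$ for (ii). If $Q_n>a$, the entire list is an $a$-covering batch. It is self-financing by (9) when $n=2$, and because $na\ge3/e>1$ when $n\ge3$. Assume from now on that $Q_n\le a$. By (9), the threshold index satisfies $m\ge2$.

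*Proof of (i).* Use the threshold batch at level $1/e$. Since $r\ge1$, Lemma 1(i) and (ii) show that it is $(1/e)$-covering. If $m=2$, it is a mixture of $\{1\}$ and $\{1,2\}$. If $m\ge3$, its total weight is at least $3/e>1$ by Lemma 1(iii). It is self-financing in both cases.

*Proof of (ii).* We distinguish three cases. Whenever we append a second batch, we use part (i) for the remaining list, so Lemma 2 applies with $\alpha=1/e$.

*Case 1: $m\ge3$.* Use the threshold batch at level $1/2$, and append a second batch with probability
$$\sigma:=e\max\{1-r,0\}\le e(1-\ln2)<1.$$
Lemma 1(i) gives (7) for $l<m$. For $l\ge m$, Lemma 1(ii) suffices if $r\ge1$. If $r<1$, the left side of (7) is at least
$$\frac r2+(1-r)\Big(\frac12-Q_l\Big)=\frac12-(1-r)Q_l\ge\frac{1-Q_l}{2},$$
since $r\ge\ln2>1/2$.

By Lemmas 1(iii) and 2(ii), the surplus is at least
$$\frac{m-1+r}{2}-1-\frac\sigma2=\frac{m-3+r-\sigma}{2}.$$
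This is positive when $m\ge4$. When $m=3$, we have $r\ge3(2^{1/3}-1)>3/4$, and so $\sigma<e/4<r$.

*Case 2: $m=2$ and $q_2\le1/2$.* Use $\{1,2\}$ with probability $1/(2p_2)$, and $\{1\}$ otherwise. This schedule is self-financing. Its weights satisfy $x_1=1/2$ and $p_2x_2=q_1/2$. The left side of (7) is $p_1/2$ for $l=1$ and $1/2$ for $l\ge2$, as required.

*Case 3: $m=2$ and $q_2>1/2$.* Put
$$Q:=q_1q_2\in(1/4,1/2],\qquad v:=q_1+q_2-1,\qquad d:=(q_1-\tfrac12)(q_2-\tfrac12).$$
Start with the batch $\{1,2\}$. Its surplus is $v>0$. It satisfies (7) for $l=1$ because $x_1=q_2>1/2$, and
$$p_1x_1+p_2x_2=\tfrac12-2d.$$
Append a second batch with probability $\sigma:=2ed/Q$.

To check that this is a probability, note that $d\le v^2/4$ and $Q=1/4+v/2+d$. The latter identity gives $v\le2(Q-1/4)\le1/2$. Consequently $d\le v(Q-1/4)/2$, and
$$\sigma\le ev\,\frac{Q-1/4}{Q}\le\frac e4<1. \tag{10}$$
By Lemma 2(i), for $l\ge2$ the left side of (7) is at least
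$$\frac12-2d+\frac{2d}{Q}(Q-Q_l)=\frac12-\frac\sigma eQ_l\ge\frac{1-Q_l}{2}.$$
Finally, by Lemma 2(ii) and (10), the second batch reduces the surplus by at most
$$\sigma(1-Q)\le ev\,\frac{(Q-1/4)(1-Q)}{Q}=ev\Big(\frac54-Q-\frac1{4Q}\Big)\le\frac{ev}{4}<v.$$
The schedule is therefore self-financing. $\square$

The proof explains why the undercharging of late costs does limited damage. If the early releases selected by the linear program are slow, one of them, or one merged pair, already earns half of the bound. If they are fast, merging them saves enough fixed costs to pay for a second release.

### 5.4. Small Fixed Costs

Additional releases improve the guarantee when $c$ is small relative to $U$. Define
$$\alpha_0:=0,\qquad\alpha_k:=e^{\alpha_{k-1}-1}.$$
This is the elementary recursion for approximating an exponential curve from below by $k$ steps. It increases and stays below one.

**Theorem 2.** *Under Assumptions 1 and 2, $L_k\ge\alpha_kU-kc$ for every $k\ge1$. Moreover,*
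$$U-L\le\sqrt{8cU}.$$

*Proof.* We show by induction that every list has an $\alpha_k$-covering schedule with at most $k$ batches. The empty schedule handles $k=0$.

Put $a=\alpha_k$. If $Q_n>a$, use the entire list. Otherwise, use the threshold batch at level $a$ and always append an $\alpha_{k-1}$-covering schedule. Lemma 1(i) handles $l<m$. For $l\ge m$, we have $r\ge1-\alpha_{k-1}$, so the left side of (7) is at least
$$a(1-\alpha_{k-1})+\alpha_{k-1}(a-Q_l)=a-\alpha_{k-1}Q_l\ge a(1-Q_l).$$
Proposition 2 gives the first claim.

The inequality $1-e^{-y}\le2y/(2+y)$ for $y\ge0$ yields $1-\alpha_k\le2/(k+2)$ by induction. Hence
$$U-L\le\frac{2U}{k+2}+kc.$$
If $c=0$, let $k\to\infty$. If $U\le2c$, then $U-L\le U\le\sqrt{2cU}$. In the remaining case, take $k=\lceil\sqrt{2U/c}\,\rceil-2$, which makes both terms at most $\sqrt{2cU}$. $\square$

## 6. Worst-Case Performance

Throughout this section we fix an arbitrary market and a cost $c>0$. Ratios are taken over instances with a positive denominator. Our examples can be realized with the specification $g(x,F_I)=z(F_I)/x$ of Adelman and Mancini (2014).

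### 6.1. Sharpness

Most of the examples use releases that barely cover their fixed cost.

**Lemma 3.** *Fix the features and development times. Suppose that every possible release satisfies $q(\phi)[G(S\cup\phi)-G(S)]\le c+\eta$, where $\eta>0$. Then:*

*(i) for sufficiently small $\eta$, every release of a plan after the first makes a negative contribution to its gain, and so $L\le\eta$;*

*(ii) under any policy, a release that cannot start before time $t$ contributes at most $\eta\,[(e^{-\gamma t})^\mu+o(1)]$ to (2) as $\eta\downarrow0$.*

*Proof.* A planned release starting at time $t$ contributes at most
$$e^{-\beta t}\big[e^{-(\gamma-\beta)t}(c+\eta)-c\big].$$
After the first release, $t$ is at least the shortest development time. This proves (i).

For (ii), $Y$ is nonincreasing and at most one. The contribution is therefore at most $\eta e^{-\beta t}P\big(Y(t)>c/(c+\eta)\big)$. The probability tends to $P(Y(t)=1)=e^{-\lambda t}$, and $\beta+\lambda=\gamma\mu$. $\square$

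**Theorem 3.** *In every market and for every $c>0$, the following hold over linear instances.*

*(i) $\inf L/V=\inf L_2/V=1/2$. Two features suffice to approach this value.*

*(ii) $\inf L_1/V=1/e$. For no $k$ can the coefficient $\alpha_k$ in Theorem 2 be increased.*

*(iii) $2(1-2^{-\mu})\le\sup U/V\le2$.*

*Proof.* Theorem 1 supplies the lower bounds on the infima and the upper bound in (iii).

(i) Take two features with $q_1=1-\varepsilon$, $q_2=\varepsilon$, and $G(\{j\})=(c+\eta)/q_j$. Their joint bundle has $q(\phi)G(\phi)=c+\eta$. By Lemma 3(i), $L\le\eta$ for small $\eta$. The policy that releases feature 1, and then releases feature 2 only if no shock has occurred, gains $\eta(1+q_1^\mu)$. Let $\varepsilon\downarrow0$.

(ii) Take $n$ identical features with $\gamma\tau=\delta$ and $G(S)=M\delta|S|$. A plan with at most $k$ releases has revenue at most $M\alpha_k$. This follows by induction, because a first release of duration $s/\gamma$ gives revenue at most
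$$Me^{-s}(s+\alpha_{k-1})\le Me^{\alpha_{k-1}-1}=M\alpha_k.$$
Releasing the features individually gives
$$U\ge V\ge M\delta\sum_{j=1}^ne^{-j\delta}-nc.$$
Divide by $M$, and let $M\to\infty$, then $n\to\infty$, and then $\delta\downarrow0$. The right side tends to one.

(iii) Take $n$ identical features with $q_j=1/2$ and $G(S)=2(c+\eta)|S|$. A bundle of size $k$ has $q(\phi)G(\phi)=2k2^{-k}(c+\eta)\le c+\eta$. Individual releases in (5) give $U\ge2\eta(1-2^{-n})$. Lemma 3(ii) gives
$$V\le\eta\Big(\sum_{j=0}^{n-1}2^{-\mu j}+o(1)\Big).$$
Let $\eta\downarrow0$ and then $n\to\infty$. $\square$

The parameter $\mu$ is unbounded over markets, so the factor of two for the linear program is also sharp.

### 6.2. The Re-Solving Policy

The approximate policy of Adelman and Mancini re-solves the linear program at every epoch and selects an action that maximizes the right side of its constraints. If $Y(t)=y$, the re-solved program is (6) with $yG$ in place of $G$. We use its least feasible solution $U_y(\cdot)$, which is optimal, and break ties by any fixed rule. Let $V_\Theta$ be the gain of this policy.

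**Theorem 4.** *In every market and for every $c>0$:*

*(i) under Assumption 1, $V_\Theta\ge U/\mu$;*

*(ii) over linear instances with two features, $\inf V_\Theta/L_1\le(1+\ln\mu)/\mu$.*

*Proof.* (i) Every plan available from $S\cup\phi$ is available from $S$, with weakly larger revenue increments by Assumption 1. Hence $U_y(S\cup\phi)\le U_y(S)$. Whenever the policy selects a nonempty bundle, the bracket in (2) equals
$$U_y(S)-q(\phi)U_y(S\cup\phi)\ge0.$$
We may therefore discard all releases that start after the first shock.

Assume $U>0$. Until the first shock, the policy follows a plan $(\phi_1,\dots,\phi_n)$ attaining (5), where $n$ is the first index with $U(S_n)=0$. Thus
$$V_\Theta\ge\sum_{j=1}^ne^{-(\beta+\lambda)t_j}w_j=\sum_{j=1}^nQ_{j-1}^{\mu-1}(A_j-A_{j-1}),\qquad A_j:=\sum_{i\le j}Q_{i-1}w_i.$$
The sequence $A_j$ is nondecreasing from $A_0=0$ to $A_n=U$. It satisfies
$$A_j=U-Q_jU(S_j)\ge(1-Q_j)U.$$
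For $s\in[A_{j-1},A_j]$, it follows that $Q_{j-1}\ge1-s/U$. Consequently
$$V_\Theta\ge\int_0^U(1-s/U)^{\mu-1}\,ds=U/\mu.$$

(ii) Put $p=(\ln\mu)/\mu\in(0,1/e]$ and fix $0<\varepsilon<\min\{p,1/4\}$. Take two features with
$$q_1=1-p,\qquad q_2=\varepsilon,\qquad w_1=\frac{p\eta}{1-2\varepsilon}\le\eta,\qquad w_2=\eta,$$
and define their revenues by $G(\{j\})=(c+w_j)/q_j$.

The joint bundle has gain at most $(1-p+\varepsilon)(c+\eta)-c$, which is negative for small $\eta$. In (5), the order $(1,2)$ exceeds the order $(2,1)$ by
$$(1-\varepsilon)w_1-pw_2>0.$$
Each order exceeds its first release alone. The policy must therefore start with feature 1, and Lemma 3(ii) gives
$$V_\Theta\le\eta\Big[\frac{p}{1-2\varepsilon}+(1-p)^\mu+o(1)\Big].$$
Releasing only feature 2 gains $\eta$. Let $\eta\downarrow0$ and then $\varepsilon\downarrow0$, and use $(1-p)^\mu\le e^{-p\mu}=1/\mu$. $\square$

In this example, the policy puts a quick, minor release ahead of a more profitable one. The program expects the delay to reduce the second release's profit only proportionally. In fact, a little revenue erosion eliminates its margin over the fixed cost.

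**Corollary 1.** *Under Assumptions 1 and 2, $U\le\min\{2,\mu\}\,V$.*

*Proof.* Combine Theorems 1 and 4(i). $\square$

For illustration, let $\beta=0.1$ per year, with an average of twelve shocks per year that each remove 5% of revenue. Then $\mu\approx17.3$. In this market there are linear instances with $U>1.999\,V$, and others with $V_\Theta<0.23\,V$. Changing the problem that is re-solved removes the second failure.

**Corollary 2.** *Consider the policy that, at each epoch, finds the best plan with at most two releases and starts its first bundle, stopping if that plan is empty. Under Assumptions 1 and 2, its gain is at least $U/2$.*

*Proof.* We show by induction on the number of unreleased features that the policy gains at least the value of $L_2$ at its current state. This is immediate if it stops. Otherwise, the remainder of its current plan is feasible at the next epoch, whatever shocks occur. By induction, the policy then gains at least as much as that remainder. Taking expectations proves the claim, and Theorem 1 completes the proof. $\square$

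### 6.3. Relaxing the Assumptions

Neither assumption can simply be removed from Theorem 1. A constant guarantee does survive if Assumption 1 is weakened to subadditivity of revenues, meaning that $G(S\cup S')\le G(S)+G(S')$. Proofs appear in Appendices A and B.

**Proposition 4.** *Fix any market and any $c>0$.*

*(i) Over instances with additive revenues and unrestricted development times, $\sup U/V=\mu$ and $\sup V/L=\infty$.*

*(ii) With additive development times and complementary revenues, there are two-feature instances with $L=0<V$, and others with $V=0<U$.*

**Proposition 5.** *If $G$ is subadditive and Assumption 2 holds, then $L_1\ge U/(2+2\ln2)$.*

## 7. Conclusion

With submodular revenues and subadditive development times, the approximate linear program of Adelman and Mancini overstates the optimal gain by at most a factor of two. Two releases chosen in advance certify this, and no longer advance plan has a better worst-case guarantee. The accuracy of the bound does not carry over to the policy obtained by re-solving it.

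The single-release guarantee also bears on their question about scalability. Suppose that a linear instance has $n$ features with integer development times summing to $T$. The knapsack recursion finds the largest revenue for each total development time in $O(nT)$ operations, and hence finds $L_1$. This gives a plan together with the certificate $V\le U\le eL_1$, without forming the $3^n$ constraints of the linear program.

We leave three questions open. For merely subadditive revenues, we have shown only that the worst case of $L/U$ lies between $1/(2+2\ln2)$ and $1/2$. Under Assumptions 1 and 2, the worst case of $U/V$ in a fixed market lies between $2(1-2^{-\mu})$ and $\min\{2,\mu\}$. Finally, our bounds for the re-solving policy differ by the factor $1+\ln\mu$.

## Appendix A: Proof of Proposition 4

(i) Take $n$ identical features, each with discount factor $q$, and let $G(S)=(c+\eta)|S|/q$ with $\eta\le c$. Give every larger bundle a development time so long that $q(\phi)\le q/(2n)$. Such a bundle has $q(\phi)G(\phi)\le c$.

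Individual releases give $U\ge\eta\sum_{j=0}^{n-1}q^j$. Releasing individually until the first shock, together with Lemma 3(ii), gives
$$\lim_{\eta\downarrow0}\frac V\eta=\sum_{j=0}^{n-1}q^{\mu j}.$$
By Lemma 3(i), $L=\eta$ for small $\eta$. Letting $q\uparrow1$ makes $V/L$ approach $n$, which is arbitrary. Letting instead $n\to\infty$ and then $q\uparrow1$ gives
$$\sup\frac UV\ge\lim_{q\uparrow1}\frac{1-q^\mu}{1-q}=\mu.$$
Theorem 4(i) gives the reverse inequality.

(ii) Take two features with $q_1=q_2=1/4$ and additive times. For $s\in[0,1/4)$ and small $\eta>0$, let
$$G(\{1\})=G(\{2\})=4(c-s\eta),\qquad G(\{1,2\})=4(c-s\eta)+4(c+\eta).$$
The joint bundle loses money. An individual first release has $w_1=-s\eta$, and the second has $w_2=\eta$.

For $s=0$, Lemma 3(i) gives $L=0$. Releasing one feature, and then the other if no shock has occurred, gains $4^{-\mu}\eta>0$.

Now choose $s\in(4^{-\mu},1/4)$. By (5), $U\ge(1/4-s)\eta>0$. Suppose that a policy starts an individual first release at time $t_1$. This release contributes at most $-s\eta e^{-\beta t_1}$. Applying the argument of Lemma 3(ii) to the shocks after $t_1$, the second release contributes at most $\eta e^{-\beta t_1}(4^{-\mu}+o(1))$ in conditional expectation. The sum is negative for small $\eta$, so $V=0$. $\square$

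## Appendix B: Proof of Proposition 5

Assume $U>0$, and let $(\phi_1,\dots,\phi_n)$ attain (5). Put
$$A_j:=\sum_{i\le j}Q_{i-1}w_i,\qquad h_j:=Q_jG(S_j)-c.$$
Subadditivity of $G$ gives $w_j\le L_1$, and Assumption 2 gives $h_j\le L_1$.

For $i>j$, subadditivity also gives $G(S_i\setminus S_j)\ge G(S_i)-G(S_j)$. By (3), the plan $(\phi_{j+1},\dots,\phi_n)$, started from the initial product, therefore has objective at least $(U-A_j)/Q_j$ in (5). This objective is at most $U$, so
$$A_j\ge(1-Q_j)U. \tag{11}$$
Summation by parts gives
$$A_j=h_j+\sum_{i=1}^{j-1}\big[p_{i+1}h_i+c(p_{i+1}-Q_i)\big]. \tag{12}$$

If $Q_j>1/2$, then $p_{i+1}<1/2<Q_i$ for all $1\le i<j$. Hence (12) yields
$$A_j\le L_1\Big(1+\sum_{i=2}^jp_i\Big). \tag{13}$$
If $Q_n>1/2$, this gives $U=A_n\le(1+\ln2)L_1$, and we are done.

Otherwise, let $m$ be the least index with $Q_m\le1/2$. Inequality (13) also holds for $j=m$. For $m=1$ this is immediate. If $m>1$ and $p_m\le Q_{m-1}$, it follows from (12). If $m>1$ and $p_m>Q_{m-1}$, it follows from
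$$A_m=A_{m-1}+Q_{m-1}w_m\le A_{m-1}+p_mL_1.$$

Write $p_m=p'+p''$, where $Q_{m-1}(1-p')=1/2$ and $p''\ge0$. Since $y\le-\ln(1-y)$ for $0\le y<1$, we have $\sum_{i<m}p_i+p'\le\ln2$. Also,
$$1-Q_m=\tfrac12+Q_{m-1}p''\ge\tfrac12(1+p'').$$
Combining (11) and (13) gives
$$U\le2L_1\frac{1+\ln2+p''}{1+p''}\le2(1+\ln2)L_1.\qquad\square$$

## References

Adelman D, Mancini AJ (2014) Dynamic release management of product features. Working paper, University of Chicago Booth School of Business.

Adelman D, Mancini AJ (2016) Optimality of quasi-open-loop policies for discounted semi-Markov decision processes. *Math. Oper. Res.* 41(4):1222–1247.

Agnetis A, Leus R, Perneel E, Salvadori I (2025) The unreliable job selection and sequencing problem. arXiv:2511.17105.

Albers S, Brucker P (1993) The complexity of one-machine batching problems. *Discrete Appl. Math.* 47(2):87–107.

Bertsekas DP (2005) *Dynamic Programming and Optimal Control*, Vol. I, 3rd ed. (Athena Scientific).

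Bradač D, Singla S, Zuzic G (2019) (Near) optimal adaptivity gaps for stochastic multi-value probing. *Proc. APPROX/RANDOM*.

Bruss FT (2000) Sum the odds to one and stop. *Ann. Probab.* 28(3):1384–1391.

Bruss FT (2003) A note on bounds for the odds theorem of optimal stopping. *Ann. Probab.* 31(4):1859–1861.

Dean BC, Goemans MX, Vondrák J (2008) Approximating the stochastic knapsack problem: The benefit of adaptivity. *Math. Oper. Res.* 33(4):945–964.

de Farias DP, Van Roy B (2003) The linear programming approach to approximate dynamic programming. *Oper. Res.* 51(6):850–865.

Dughmi S, Kalayci YH, Livanos V, Prasad A (2026) Batched Pandora's box. arXiv:2609.04059.

Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications* (Gordon and Breach), 69–87.

Pinedo ML (2012) *Scheduling: Theory, Algorithms, and Systems*, 4th ed. (Springer).

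Tang S, Yuan J (2019) Cascade submodular maximization: Question selection and sequencing in online personality quiz. arXiv:1901.07708.
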